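# Exact convergence rates of splitting algorithms for sum-of-norms least squares with a unique solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional least squares problems that have a unique minimizer and are penalized by a sum of Euclidean norms of linear maps, such as isotropic total variation or the overlapping group lasso. We consider proximal point iterations with a fixed semidefinite metric and a Lipschitz resolvent. For suitable constant stepsizes these include ADMM, the Chambolle–Pock algorithm and the dual forward-backward algorithm. We prove that every primal-dual orbit converges either linearly or with exact order $k^{-1/(2^{j+1}-2)}$ for an integer $j\ge1$. The largest level $j$ that occurs is an explicit invariant of the problem, and it occurs for an open set of starting points. For total variation denoising of $N\times N$ images this invariant can equal $N-1$. Finally, for the algorithms named above, a modification that doubles the cost of an iteration makes the primal iterates converge linearly on every problem of the class.

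**Key words.** convex optimization, splitting algorithms, inexact proximity operator, error bounds, total variation, overlapping group lasso

**AMS subject classifications.** 90C25, 65K10, 49M29, 94A08

## 1. Introduction

Let $\mathcal H,\mathcal Y,\mathcal G_1,\dots,\mathcal G_r$ be Euclidean spaces, let $A:\mathcal H\to\mathcal Y$ and $B_i:\mathcal H\to\mathcal G_i$ be linear, and consider

$$\min_{x\in\mathcal H}F(x):=f(x)+\omega(Bx),\qquad f(x)=\tfrac12\|Ax-y\|^2,\quad \omega(z)=\sum_{i=1}^r\|z_i\|, \tag{P}$$

where $y\in\mathcal Y$ and $B=(B_1,\dots,B_r)$ maps into $\mathcal G=\prod_i\mathcal G_i$. Let $S$ be the product of the unit balls $S_i\subset\mathcal G_i$, with normal cone $N_S$. The primal-dual solutions of (P) are the zeros of the maximal monotone operator

$$\mathcal T(x,v)=\{\nabla f(x)+B^*v\}\times\big(N_S(v)-Bx\big).$$

We study the sequences $u^k=(x^k,v^k)$, called *orbits*, generated by

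$$M(u^k-u^{k+1})\in\mathcal T(u^{k+1}). \tag{1.1}$$

Throughout the paper we assume:

- **H1)** $F$ has a unique minimizer $\bar x$.
- **H2)** $M$ is self-adjoint and positive semidefinite, and $(M+\mathcal T)^{-1}$ is everywhere defined, single-valued and Lipschitz continuous.

Problem (P) contains the two models on which Villa, Salzo, Baldassarre and Verri [25] tested their inexact accelerated forward-backward method: total variation deblurring and the overlapping group lasso. For $A=\mathrm{Id}$ it is the problem of computing $\operatorname{prox}_{\omega\circ B}(y)$, which their inner loop solves, and H1 then holds automatically. Scheme (1.1) covers their non-accelerated inner algorithm, the primal-dual method they use as a benchmark, and ADMM. The admissible stepsizes are listed in Section 2.2.

The global complexity bound in [25] is governed by a sublinear rate for the inner loop. Yet the experiments there show very different behaviors at high precision. For the non-accelerated method, the iteration count grows roughly in proportion to the number of digits on the group lasso, and much faster on total variation. This raises the question of how fast splitting algorithms really converge on a fixed problem. Linear convergence is known for polyhedral penalties, and under nondegeneracy conditions. We determine what happens without such conditions.

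### 1.1. Main contributions

We attach to (P) an integer $d\in\{0,\dots,r\}$, its *depth*, defined by a finite chain of polyhedral cones.

The main result, Theorem 4.3, classifies the rates of all orbits under H1 and H2. Each orbit either converges linearly or satisfies

$$\|u^k-u^\infty\|\asymp k^{-1/(2^{j+1}-2)}\quad\text{for some }j\in\{1,\dots,d\}.$$

So the only possible sublinear rates are $k^{-1/2},k^{-1/6},k^{-1/14},k^{-1/30},\dots$, with no intermediate exponents and no logarithmic corrections. If $d\ge1$, the level $j=d$ occurs for a nonempty open set of starting points, whatever the metric $M$. In particular, all orbits converge linearly if and only if $d=0$. When $A$ is injective, the primal error at level $j\ge1$ has exact order $k^{-1/2-1/(2^{j+1}-2)}$.

Second, every depth occurs for isotropic total variation and for the overlapping group lasso. For every $N\ge2$ and every stepsize in $]0,1/8]$, there is an $N\times N$ image on which the dual forward-backward algorithm, started at zero, has primal error of exact order $k^{-1/2-1/(2^N-2)}$. Thus the exponent $1/2$ given for this algorithm by [25, Theorem 6.1] cannot be increased, even if the constant may depend on the image.

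Third, the slowdown can be removed. For each algorithm of Section 2.2, a second copy with adaptively enlarged dual balls has primal iterates that converge linearly to $\bar x$, whatever the depth.

These results are asymptotic, and their constants depend on the problem. For injective $A$, the data with positive depth form a Lebesgue null set, although this set contains simple piecewise constant images (Section 5). For the accelerated inner algorithm we prove only a lower bound, with a starting point that depends on the number of iterations.

### 1.2. Related work

Error bounds for the group lasso were established in [24, 29], and for overlapping groups under a relative interior condition in [28]. Primal-dual error bounds, with applications to disjoint groups, are studied in [18]. Local linear convergence of primal-dual splitting under nondegeneracy is proved in [19]. In [17], quadratic growth is used to obtain a nearly optimal total complexity for the inexact accelerated method. Our Theorem 3.4 says exactly when the dual of (P) has quadratic growth.

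The depth is a version of the singularity degree of facial reduction [3]. Error bounds that lose one square root per reduction step are due to Wang and Pang [27] for convex quadratic systems and to Sturm [23] for linear matrix inequalities. Lemma 3.2 uses their mechanism, and our chain examples are modeled on theirs. See [20] for optimal error bounds for other cones.

Such error bounds yield upper estimates on convergence rates [2]. In particular, the estimate $O(k^{-1/(2^{d+1}-2)})$ appears in [11] for alternating projections on semidefinite feasibility problems. Exact rates are known for alternating projections in special geometries [22], and slow examples for splitting methods are known in infinite dimension [8]. A classification into slow and fast solutions, similar in spirit to ours, is given in [13] for semilinear parabolic equations.

To our knowledge, two-sided rates for every orbit of these splitting algorithms are new. They rest on a converse of each step of the error bound (Lemma 3.3), and on an argument showing that an orbit that has become slow remains slow (Lemma 4.2).

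### 1.3. Outline of the paper

Section 2 describes the dual problem and the algorithms. Section 3 introduces the depth and determines the growth exponent of the dual. Section 4 proves the main theorem. Section 5 treats total variation and the overlapping group lasso. Section 6 discusses the cost of inexact proximal points and restores linear convergence.

## 2. Duality and splitting algorithms

The letters $c,C$ denote positive constants that may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all large $k$. Linear convergence means an error $O(\beta^k)$ with $\beta<1$. We use Hoffman's theorem [16]: the distance from a point to the nonempty solution set of a fixed finite system of linear equations and inequalities is at most a constant times the total violation of the system.

### 2.1. The dual problem

Set $Q=A^*A$, $F_*=F(\bar x)$, and

$$I=\{i:B_i\bar x\ne0\},\qquad n_i=B_i\bar x/\|B_i\bar x\|\quad(i\in I).$$

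The set of zeros of $\mathcal T$ is $U=\{\bar x\}\times V$, where

$$V=\{v\in S:\ B^*v=-\nabla f(\bar x),\ v_i=n_i\ \text{for }i\in I\}$$

is nonempty, compact and convex. Let $\mathcal L(x,v)=f(x)+\langle Bx,v\rangle$. The *dual error* of $v\in S$ is $\Psi(v)=F_*-\inf_x\mathcal L(x,v)$.

For $\bar v\in V$, expanding $f$ at $\bar x$ gives

$$\mathcal L(x,v)-F_*=\tfrac12\|A(x-\bar x)\|^2+\langle Bx,v-\bar v\rangle.$$

Hence, with $\min\emptyset=+\infty$,

$$\Psi(v)=\min\{\tfrac12\|a\|^2:A^*a=B^*(v-\bar v)\}+\langle B\bar x,\bar v-v\rangle. \tag{2.1}$$

We also use the residual

$$\rho(v)=\|B^*(v-\bar v)\|+\sum_{i\in I}\|v_i-n_i\|,$$

which does not depend on $\bar v\in V$. The elementary inequality

$$\|a-n\|^2\le2\langle n,n-a\rangle\qquad(\|a\|\le1=\|n\|) \tag{2.2}$$

is an equality when $\|a\|=1$. Together with (2.1), it gives $\rho^2\le C\Psi$ on $S$.

The next lemma is the form in which we use uniqueness.

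**Lemma 2.1.** *Let $\bar v\in V$ and $p\in\ker A$. If $B_ip\in\mathbb Rn_i$ for $i\in I$, and $B_ip\in N_{S_i}(\bar v_i)$ for $i\notin I$, then $p=0$.*

*Proof.* For small $t>0$ we have $B(\bar x+tp)\in N_S(\bar v)$ and $\nabla f(\bar x+tp)=\nabla f(\bar x)$. So $\bar x+tp$ minimizes $F$, and H1 applies. ∎

### 2.2. The algorithms covered

Writing splitting methods in the form (1.1) is standard [15, 4]. Below, $P_S$ is the projection onto $S$ and $\lambda,\sigma>0$.

1. **Dual forward-backward** [5], [25, (6.7)]. For $A=\mathrm{Id}$ and $\sigma\|B\|^2\le1$, the iteration
$$v^{k+1}=P_S\big(v^k+\sigma B(y-B^*v^k)\big),\qquad x^{k+1}=y-B^*v^{k+1} \tag{2.3}$$
corresponds to $M=\operatorname{diag}(0,\ \sigma^{-1}\mathrm{Id}-BB^*)$.

2. **Forward-backward with one warm-started inner step** [21]. Take $M=\operatorname{diag}(\lambda^{-1}\mathrm{Id}-Q,\ \sigma^{-1}\mathrm{Id}-\lambda BB^*)$, with $\lambda\|Q\|<1$ and $\lambda\sigma\|B\|^2<1$.

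3. **Chambolle–Pock** [6]. Take $M=\begin{pmatrix}\lambda^{-1}\mathrm{Id}&-B^*\\-B&\sigma^{-1}\mathrm{Id}\end{pmatrix}$, with $\lambda\sigma\|B\|^2<1$.

4. **Condat–Vũ** [7, 26]. Subtract $Q$ from the upper left block in item 3, and require $\lambda^{-1}>\|Q\|+\sigma\|B\|^2$.

5. **ADMM, or split Bregman** [14]. For any $\sigma>0$, the metric $M=\begin{pmatrix}\sigma B^*B&B^*\\B&\sigma^{-1}\mathrm{Id}\end{pmatrix}$ gives
$$z^{k+1}=\operatorname{prox}_{\omega/\sigma}(Bx^k+v^k/\sigma),\qquad v^{k+1}=v^k+\sigma(Bx^k-z^{k+1}),$$
$$x^{k+1}=\operatorname*{argmin}_x\ \mathcal L(x,v^{k+1})+\tfrac\sigma2\|Bx-z^{k+1}\|^2.$$

In items 2–4, $M$ is positive definite, so H2 holds. In items 1 and 5, inverting $M+\mathcal T$ amounts to one projection onto $S$ and affine operations, so H2 holds again. In item 5 this uses the invertibility of $Q+\sigma B^*B$, which follows from H1. These verifications remain valid if the radii of the balls are changed.

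## 3. The depth of a problem

Fix $\bar v\in V$, and let

$$J_0=\{i\notin I:\|\bar v_i\|=1\}$$

be the set of blocks at which strict complementarity fails. For $j\ge1$ define

$$\begin{aligned}
K_j&=\{w\in\ker B^*:\ w_i=0\text{ for }i\in I\cup(J_0\setminus J_{j-1}),\ \ \langle\bar v_i,w_i\rangle\le0\text{ for }i\in J_0\},\\
J_j&=\{i\in J_0:\ \langle\bar v_i,w_i\rangle<0\text{ for some }w\in K_j\}.
\end{aligned}$$

Thus a block that cannot move into the interior of its ball at one stage is frozen at the next. The index sets $J_j$ and the polyhedral cones $K_j$ are decreasing. Once two consecutive cones coincide, the chain is stationary.

**Definition 3.1.** *The* depth *of* (P) *is $d=\min\{j\ge0:K_{j+1}=K_{j+2}\}$.*

Clearly $d\le|J_0|$, so strict complementarity implies $d=0$. Theorem 3.4 will show that $d$ does not depend on $\bar v$.

By adding and rescaling vectors of $K_j$, we can choose for each $j\geq 1$

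$$\xi^j\in K_j\quad\text{with}\quad\langle\bar v_i,\xi^j_i\rangle\le-1\ \text{ for all }i\in J_j. \tag{3.1}$$

We need estimates that are uniform under small changes of the base point. Choose $\delta_0>0$ with $\|\bar v_i\|\le1-2\delta_0$ for $i\notin I\cup J_0$, and put

$$W=\{v'\in V:\ \|v'-\bar v\|\le\delta_0,\ v'_i=\bar v_i\text{ for }i\in J_0\}.$$

If $\bar v$ lies in the relative interior $\operatorname{ri}V$, then $W$ is a neighborhood of $\bar v$ in $V$, because unit vectors are extreme points of $S_i$.

**Lemma 3.2.** *For each $j\ge1$ there is $C$ such that*

$$\operatorname{dist}(v-v',K_j)^{2^j}\le C\rho(v)^2\qquad(v\in S,\ v'\in W).$$

*In particular, $V\subset\bar v+K_j$.*

*Proof.* The vector $w=v-v'$ satisfies all the inequalities defining $K_j$. Hoffman's theorem therefore gives

$$\operatorname{dist}(w,K_j)\le C\Big(\rho(v)+\sum_{i\in J_0\setminus J_{j-1}}\|w_i\|\Big).$$

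This proves the case $j=1$.

If $i\in J_0\setminus J_j$, the functional $w\mapsto\langle\bar v_i,w_i\rangle$ vanishes on $K_j$. Then (2.2) gives $\|w_i\|^2\le2\operatorname{dist}(w,K_j)$. Hence

$$\operatorname{dist}(w,K_{j+1})\le C\big(\rho(v)+\operatorname{dist}(w,K_j)^{1/2}\big).$$

Since $\rho$ is bounded on $S$, the claim follows by induction. ∎

The next lemma is a converse with exponent $2^{j+1}$ in place of $2^j$. The gap between these two exponents is the reason why only a discrete set of rates is possible.

**Lemma 3.3.** *For each $j\ge1$ there are $C,\delta_1>0$ with the following property. If $v'\in W$, $w\in K_j$ and $\|w\|\le\delta_1$, then some $\hat v\in S$ satisfies*

$$\|\hat v-v'-w\|\le C\|w\|^2,\qquad\Psi(\hat v)\le C\|w\|^{2^{j+1}}.$$

*Proof.* We first claim that the subspace

$$Z=\{\xi\in\mathcal G:\ B^*\xi\in\operatorname{ran}A^*,\ \langle n_i,\xi_i\rangle=0\text{ for }i\in I\}$$

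contains a vector $\xi^0$ with $\langle\bar v_i,\xi^0_i\rangle\le-1$ for all $i\in J_0$.

Otherwise, Gordan's theorem of the alternative gives numbers $\eta_i\ge0$, not all zero, such that $\sum_{i\in J_0}\eta_i\langle\bar v_i,\xi_i\rangle=0$ on $Z$. Now $Z^\perp$ is the sum of $B(\ker A)$ and the lines spanned by $n_i$ in the blocks $i\in I$. So there is $p\in\ker A$ with $B_ip=\eta_i\bar v_i$ on $J_0$, $B_ip\in\mathbb Rn_i$ on $I$, and $B_ip=0$ elsewhere. Since $p\neq0$, this contradicts Lemma 2.1.

Let $s=\|w\|$ and $\Gamma=1+\sum_{l=0}^{j-1}\|\xi^l\|$. Define

$$t_j=s,\qquad t_l=\Gamma^2t_{l+1}^2\quad(0\le l<j),\qquad\tilde w=w+\sum_{l=0}^{j-1}t_l\xi^l.$$

Choose $\delta_1$ so that $\Gamma^2s\le1$ and $\Gamma s\le\delta_0$. Then $t_0\le\dots\le t_j$, and $t_0$ is a constant multiple of $s^{2^j}$. We examine the blocks of $v'+\tilde w$.

- Let $i\in J_0$, and let $l\le j-1$ be the largest index with $i\in J_l$. If $l+2\le l'\le j$, all vectors of $K_{l'}$ vanish in block $i$. Hence $\|\tilde w_i\|\le\Gamma t_{l+1}$. Also $\langle\bar v_i,\tilde w_i\rangle\le-t_l$. Therefore $\|v_i'+\tilde w_i\|^2\le1-2t_l+t_l\le1$.
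- If $i\in I$, then $\tilde w_i=t_0\xi^0_i$ is orthogonal to $n_i$, so $\|v'_i+\tilde w_i\|^2\le1+\Gamma^2t_0^2$.
- In the remaining blocks, $\|v'_i+\tilde w_i\|\le1-\delta_0+\Gamma s\le1$.

Thus $\hat v=(v'+\tilde w)/(1+\Gamma^2t_0^2)$ belongs to $S$, and $\hat v=v'+w+O(s^2)$.

Both $B^*\tilde w=t_0B^*\xi^0$ and $B^*v'=-\nabla f(\bar x)$ lie in $\operatorname{ran}A^*$. So $B^*(\hat v-v')$ lies in $\operatorname{ran}A^*$ and has norm $O(t_0)$. Moreover $\langle B\bar x,\tilde w\rangle=0$, so $\langle B\bar x,v'-\hat v\rangle=O(t_0^2)$. Formula (2.1) gives $\Psi(\hat v)=O(t_0^2)$. ∎

**Theorem 3.4.** *Let $q=2^{d+1}$. There are constants $C,C'$ such that*

$$\operatorname{dist}(v,V)^q\le C\rho(v)^2\le C'\Psi(v)\qquad(v\in S). \tag{3.2}$$

*If $d\ge1$, then for all small $t>0$ there is $\hat v(t)\in S$ with*

$$\operatorname{dist}(\hat v(t),V)\ge ct,\qquad\Psi(\hat v(t))\le Ct^q. \tag{3.3}$$

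*Consequently $d$ does not depend on $\bar v$, and the dual problem has quadratic growth if and only if $d=0$.*

*Proof.* Since $K_{d+1}=K_{d+2}$, the vectors of $K_{d+1}$ vanish on the index set $I'=I\cup(J_0\setminus J_{d+1})$. By (3.1), for a small $t>0$ the point $v^\circ=\bar v+t\xi^{d+1}$ satisfies $\|v_i^\circ\|\le1-\mu$ for all $i\notin I'$, with some $\mu>0$.

Given $v\in S$, let $\tilde v$ be its projection onto $\bar v+K_{d+1}$, and let $\epsilon=\|v-\tilde v\|$. Every block of $\tilde v$ has norm at most $1+\epsilon$. Hence

$$\frac{\mu\tilde v+\epsilon v^\circ}{\mu+\epsilon}\in S\cap(\bar v+K_{d+1})\subset V.$$

This point is within $C\epsilon$ of $v$. Lemma 3.2 now gives (3.2).

If $d\ge1$, take $w\in K_d\setminus K_{d+1}$, and let $\hat v(t)$ be given by Lemma 3.3 for $tw$ and $v'=\bar v$. Since $V\subset\bar v+K_{d+1}$,

$$\operatorname{dist}(\hat v(t),V)\ge t\operatorname{dist}(w,K_{d+1})-Ct^2.$$

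This proves (3.3). So $q$ is the least exponent $\geq 2$ for which $\operatorname{dist}(\cdot,V)^q\le C\Psi$ holds on $S$, and this description does not involve $\bar v$. ∎

**Remark 1.** The primal problem has quadratic growth whatever the depth, by the familiar argument for the group lasso [24, 29]. Indeed,

$$F(x)-F_*=\tfrac12\|A(x-\bar x)\|^2+\sum_i\big(\|B_ix\|-\langle\bar v_i,B_ix\rangle\big).$$

On bounded sets, the $i$-th summand dominates a multiple of the squared distance from $B_ix$ to the polyhedral cone $N_{S_i}(\bar v_i)$, so Hoffman's theorem applies. Forward-backward splitting with the *exact* proximity operator therefore converges linearly [10]. The slow rates below come from separating $\omega$ from $B$.

## 4. Exact rates of convergence

### 4.1. Basic estimates

Write $\|u\|_M^2=\langle Mu,u\rangle$, and let $\operatorname{dist}_M$ denote the distance in this seminorm. By H2 there is $\kappa$ such that

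$$\|u^{k+1}-\bar u\|\le\kappa\|u^k-\bar u\|_M\qquad(\bar u\in U). \tag{4.1}$$

For $k\ge1$ we have $v^k\in S$, and we define

$$\Delta_k=\|u^k-u^{k-1}\|_M,\qquad \Pi_k=\|A(x^k-\bar x)\|^2+\omega(B\bar x)-\langle B\bar x,v^k\rangle,\qquad E_k=\Pi_k+\Delta_k^2.$$

**Lemma 4.1.** *Every orbit has the following properties, for $k\ge1$.*

*(a) $\|u^{k}-\bar u\|_M^2\le\|u^{k-1}-\bar u\|_M^2-E_{k}$ for all $\bar u\in U$.*

*(b) $\|u^{k}-\hat u\|_M^2\le\|u^{k-1}-\hat u\|_M^2+2\Psi(\hat v)$ for all $\hat u=(\bar x,\hat v)$ with $\hat v\in S$.*

*(c) $\Delta_k^2-\Delta_{k+1}^2\ge2\|A(x^{k+1}-x^k)\|^2+\|u^{k+1}-2u^k+u^{k-1}\|_M^2$.*

*(d) The orbit converges to some $u^\infty=(\bar x,v^\infty)\in U$, and $\|u^k-u^\infty\|_M\le2\operatorname{dist}_M(u^k,U)$.*

*(e) $\|x^k-\bar x\|^2+\rho(v^k)^2\le CE_k$, with $C$ uniform over bounded sets of starting points.*

*Proof.* Put $e^k=(e_x^k,e_v^k)=M(u^{k-1}-u^k)$, so that $\|e^k\|\le\|M\|^{1/2}\Delta_k$. For any $\bar u=(\bar x,\bar v)\in U$, inclusion (1.1) reads

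$$e^k_x=Q(x^k-\bar x)+B^*(v^k-\bar v),\qquad z^k:=Bx^k+e^k_v\in N_S(v^k). \tag{4.2}$$

For every $\hat u$ we have the identity

$$\|u^{k-1}-\hat u\|_M^2-\|u^k-\hat u\|_M^2=\Delta_k^2+2\langle e^k,u^k-\hat u\rangle.$$

Statement (a) follows because (4.2) gives

$$\langle e^k,u^k-\bar u\rangle=\Pi_k+\langle z^k,v^k-\bar v\rangle\ge\Pi_k\ge0. \tag{4.3}$$

Statement (b) follows because convexity of $f$ and $\langle z^k,v^k-\hat v\rangle\ge0$ give

$$\langle e^k,u^k-\hat u\rangle\ge\mathcal L(x^k,\hat v)-\mathcal L(\bar x,v^k)\ge-\Psi(\hat v).$$

For (c), monotonicity of $N_S$ gives $\langle e^{k+1}-e^k,u^{k+1}-u^k\rangle\ge\|A(x^{k+1}-x^k)\|^2$. Twice the left side equals $\Delta_k^2-\Delta_{k+1}^2-\|u^{k+1}-2u^k+u^{k-1}\|_M^2$.

For (d), statement (a) and (4.1) show that the orbit is bounded and that $e^k\to0$. So it has a cluster point $u^\infty\in U$. By (a), $\|u^k-u^\infty\|_M\to0$, and (4.1) gives convergence. Also $\|u^\infty-\bar u\|_M\le\|u^k-\bar u\|_M$ for all $\bar u\in U$, and the triangle inequality gives the stated bound.

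In (e), the bound on $\rho$ follows from (4.2) and (2.2). Suppose that the bound on $x^k-\bar x$ fails. Then there is a sequence of iterates $(x,v)$, taken from orbits with bounded starting points, along which $h=\|x-\bar x\|>0$ and $E/h^2\to0$. Along it $h$ and $z$ are bounded, and $\|e\|+\rho(v)=o(h)$.

Pass to a subsequence on which $(x-\bar x)/h\to p$ and $v\to v^*$. Then $\|p\|=1$, $Ap=0$ and $v^*\in V$. For $i\notin I$ we have $z_i/h\to B_ip$, so $B_ip\in N_{S_i}(v_i^*)$. For $i\in I$, the component of $z_i=\|z_i\|v_i$ orthogonal to $n_i$ is $o(h)$, so $B_ip\in\mathbb Rn_i$. This contradicts Lemma 2.1. ∎

### 4.2. A slow orbit remains slow

Fix $\bar v\in V$, with the associated cones $K_j$ and set $W$, and put

$$s_k=\operatorname{dist}_M(u^k,\{\bar x\}\times W).$$

Lemma 4.1(a) gives

$$s_k^2-s_{k+1}^2\ge E_{k+1},\qquad\sum_{l>k}E_l\le s_k^2. \tag{4.4}$$

Fix $j\ge1$ and $\Lambda\ge2\kappa$, and let $m=2^{j+1}$. We call an index $k$ *aligned* if $s_k>0$ and there are $v'\in W$ and $w\in K_j$ with

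$$\|w\|\le\Lambda s_k,\qquad\|u^k-(\bar x,v'+w)\|_M\le s_k/8.$$

**Lemma 4.2.** *There are $\theta,\delta\in\,]0,1]$, uniform over bounded sets of starting points, with the following properties.*

*(i) If $k\ge1$, $0<s_k\le1$ and $E_k\le\theta s_k^{m/2}$, then $k$ is aligned.*

*(ii) If some aligned index $k$ has $s_k\le\delta$, then $\liminf_{l\to\infty}l^{1/(m-2)}s_l>0$.*

*Proof.* (i) Let $v'\in W$ attain the distance $s_k$. Since $\Delta_k\le s_k$, inequality (4.1) gives

$$\|v^k-v'\|\le\kappa(s_k+\Delta_k)\le\Lambda s_k.$$

The projection $w$ of $v^k-v'$ onto the cone $K_j$ obeys the same bound. By Lemmas 3.2 and 4.1(e), and since $E_k\le1$,

$$\|u^k-(\bar x,v'+w)\|_M\le CE_k^{2/m}\le C\theta^{2/m}s_k.$$

It remains to choose $\theta$ small.

(ii) Let $k$ be aligned, with $s=s_k\le\delta$. For $\delta$ small, Lemma 3.3 provides $\hat u=(\bar x,\hat v)$ with

$$\|u^k-\hat u\|_M\le s/6,\qquad\Psi(\hat v)\le C_1s^m.$$

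Let $\ell=\lfloor s^{2-m}/(48C_1)\rfloor$. For $\delta$ small, $\ell\ge c_1s^{2-m}\ge1$, where $c_1=1/(96C_1)$. By Lemma 4.1(b), for $k\le k'\le k+2\ell$,

$$\|u^{k'}-\hat u\|_M^2\le s^2/36+4\ell C_1s^m\le s^2/9.$$

Thus $\|u^{k'}-u^k\|_M\le s/2$, and so $s/2\le s_{k'}\le s$.

By (4.4), some $k'$ with $k+\ell<k'\le k+2\ell$ satisfies $E_{k'}\le s^2/\ell\le s^m/c_1$. For $\delta$ small this is at most $\theta(s/2)^{m/2}$, so $k'$ is aligned by (i).

The restrictions on $\delta$ do not depend on $k$. Repeating the argument gives aligned indices $k_0<k_1<\cdots$ with

$$k_{n+1}-k_n\ge c_1s_{k_n}^{2-m},\qquad s_{k_{n+1}}\ge s_{k_n}/2.$$

For $k_{n+1}\le l\le k_{n+2}$ we conclude that $s_l\ge s_{k_n}/4\ge\frac14(c_1/l)^{1/(m-2)}$. ∎

### 4.3. The classification theorem

**Theorem 4.3.** *Assume* H1 *and* H2*, and let $d$ be the depth of* (P).

*(i) Every orbit of* (1.1) *has a* level *$j\in\{0,\dots,d\}$ with the following meaning. If $j=0$, the orbit converges linearly. If $j\ge1$, then*

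$$\|u^k-u^\infty\|\asymp k^{-1/(2^{j+1}-2)}.$$

*(ii) The starting points whose orbits have level $d$ contain a nonempty open set.*

*(iii) If $A$ is injective and the orbit has level $j\ge1$, then*

$$\|x^k-\bar x\|\asymp k^{-\frac12-\frac1{2^{j+1}-2}}.$$

*Proof of (i).* Take $\bar v=v^\infty$. By Lemma 4.1(d) and (4.1),

$$s_k\le\|u^k-u^\infty\|_M\le2\operatorname{dist}_M(u^k,U)\le2s_k,\qquad\|u^{k+1}-u^\infty\|\le2\kappa s_k.$$

It therefore suffices to find the order of $s_k$. If some $s_k$ vanishes, the orbit is eventually constant, and we set $j=0$.

Otherwise, (3.2) and Lemma 4.1(e) give $s_k^{2^{d+1}}\le CE_k$. So there is a least $j\in\{0,\dots,d\}$ such that, with $m=2^{j+1}$,

$$\liminf_{k\to\infty}E_k/s_k^{m}>0. \tag{4.5}$$

By (4.4), for large $k$,

$$s_k^2\ge s_{k+1}^2\big(1+cs_{k+1}^{m-2}\big).$$

If $j=0$, this is linear convergence. If $j\ge1$, then $m\ge4$, and

$$s_{k+1}^{2-m}-s_k^{2-m}\ge\frac{c}{1+cs_{k+1}^{m-2}}\ge\frac c2$$

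for large $k$. Hence $s_k=O(k^{-1/(m-2)})$.

For the lower bound, minimality of $j$ gives $\liminf E_k/s_k^{m/2}=0$. By Lemma 4.2(i) there are aligned indices with arbitrarily small $s_k$, and Lemma 4.2(ii) applies. ∎

Statement (ii) is immediate when $d=0$. For $d\geq1$ it follows from a more precise result, which we use again in Section 5.

**Proposition 4.4.** *Let $d\ge1$, $\bar v\in\operatorname{ri}V$ and $w\in K_d\setminus K_{d+1}$. There are $\epsilon_0,t_0>0$ such that every orbit with*

$$\|u^0-(\bar x,\bar v+tw)\|_M<\epsilon_0t\quad\text{for some }t\in\,]0,t_0]$$

*has level $d$.*

*Proof.* Let $v(t)=P_S(\bar v+tw)$. Since $w\in K_1$, we have $v(t)=\bar v+tw+O(t^2)$ and $v_i(t)=n_i$ for $i\in I$. Thus $\mathcal T(\bar x,v(t))$ contains $(B^*(v(t)-\bar v),0)$, a vector of norm $O(t^2)$. By H2,

$$\|(\bar x,v(t))-\bar u\|\le C\|(\bar x,v(t))-\bar u\|_M+Ct^2\qquad(\bar u\in U).$$

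The left side is at least $t\operatorname{dist}(w,K_{d+1})-Ct^2$, because $V\subset\bar v+K_{d+1}$. So there is $\epsilon_0>0$ such that, for small $t$,

$$\operatorname{dist}_M\big((\bar x,\bar v+tw),U\big)\ge9\epsilon_0t.$$

For a starting point as in the statement, it follows that $8\epsilon_0t\le s_0\le Ct$. Hence the index $0$ is aligned for $j=d$ and $\Lambda=\max\{2\kappa,\|w\|/(8\epsilon_0)\}$. The component of $u^0$ in $\ker M$ plays no role, so we may regard these starting points as lying in a fixed bounded set. For $t_0$ small, Lemma 4.2(ii) gives $s_k\ge ck^{-1/(2^{d+1}-2)}$ for large $k$.

Finally, Lemma 4.1(a) and (4.1) give $\|v^k-\bar v\|\le Ct$ for all $k\ge1$. Since $\bar v\in\operatorname{ri}V$, we have $v^\infty\in W$ for $t_0$ small. Then $\|u^k-u^\infty\|_M\ge s_k$, and by (i) the level is $d$. ∎

*Proof of Theorem 4.3(iii).* We keep the notation of the proof of (i). Now $Q$ is invertible, and $\Psi$ is the restriction to $S$ of a convex quadratic function. By (2.1) and (4.2),

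$$\nabla\Psi(v^{k})+z^{k}=e_v^{k}+BQ^{-1}e_x^{k}.$$

Write $\delta x=x^{k+1}-x^k$, and similarly for $v$ and $e$. We have

$$\langle z^{k+1},\delta v\rangle\ge0,\qquad B^*\delta v=\delta e_x-Q\,\delta x,\qquad \langle e^{k+1},u^{k+1}-u^k\rangle=-\Delta_{k+1}^2.$$

By convexity and Lemma 4.1(c),

$$\begin{aligned}
\Psi(v^{k+1})-\Psi(v^k)&\le\langle e_v^{k+1}+BQ^{-1}e_x^{k+1},\delta v\rangle\\
&=-\Delta_{k+1}^2+\langle e_x^{k+1},Q^{-1}\delta e_x-2\,\delta x\rangle\\
&\le-\tfrac12\Delta_{k+1}^2+C\big(\|\delta e\|^2+\|\delta x\|^2\big)\\
&\le-\tfrac12\Delta_{k+1}^2+C_2(\Delta_k^2-\Delta_{k+1}^2).
\end{aligned}$$

So $H_k=\Psi(v^k)+C_2\Delta_k^2$ satisfies $H_k-H_{k+1}\ge\frac12\Delta_{k+1}^2$. Moreover $H_k\asymp E_k$, by (2.1) and the first equation of (4.2).

Both $H_k$ and $\Delta_k$ are nonincreasing. Using (4.4), we obtain

$$kH_{2k}\le Cs_k^2,\qquad k\Delta_{3k}^2\le2H_{2k}.$$

Recall that $s_k\asymp k^{-1/(m-2)}$, so $s_k^2/k\asymp s_k^m$. With (4.5), these bounds give $E_k\asymp s_k^m$ and $\Delta_k^2=O(s_k^m/k)$.

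For large $k$ and $i\in I$, we have $v_i^k=z_i^k/\|z_i^k\|$, with $z^k_i\to B_i\bar x\neq0$. The equality case of (2.2) then yields $E_k\le C(\|x^k-\bar x\|^2+\Delta_k^2)$. Together with Lemma 4.1(e), this gives $\|x^k-\bar x\|^2\asymp s_k^m$, as claimed. ∎

## 5. Total variation and the overlapping group lasso

### 5.1. Every depth occurs

We take $A=\mathrm{Id}$. Examples 1 and 2 extend to any injective $A$: choose $y$ with $A^*y=B^*\bar v$, which leaves the cones unchanged.

**Example 1 (overlapping group lasso).** On $\mathbb R^{r+1}$ let $B_ix=(x_i,x_{i+1})$ for $1\le i\le r$, and let $y=(1,\dots,1,0)$. Then $\bar x=0$, and $\bar v_i=(1,0)$ defines a dual solution.

The vectors of $\ker B^*$ have the form $w_i=(h_{i-1},-h_i)$ with $h_0=h_r=0$, and $\langle\bar v_i,w_i\rangle=h_{i-1}$. By induction, for $1\le j\le r$,

$$K_j=\{h_1=\dots=h_{j-1}=0,\ \ h_j,\dots,h_{r-1}\le0\},\qquad J_j=\{j+1,\dots,r\}.$$

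These cones decrease strictly to $K_r=\{0\}$. So $d=r-1$.

**Example 2 (isotropic total variation).** On $\mathbb R^{N\times N}$, with $N\ge2$, let $B=\nabla$, where

$$(\nabla x)_{a,b}=(x_{a+1,b}-x_{a,b},\ x_{a,b+1}-x_{a,b}).$$

Differences that leave the grid are omitted. Thus $\mathcal G$ is the space of flows on the edges of the grid, and $\|\nabla\|^2\le8$. Put

$$\bar v=\nabla p,\qquad y=\nabla^*\bar v,\qquad p_{a,b}=(b+\phi_a)/\sqrt2,$$

where $\phi_1=0$ and $\phi_a=1+\frac34(a-2)$ for $a\ge2$.

For $b<N$ we have $\bar v_{1,b}=(1,1)/\sqrt2$. All other blocks have norm at most $5/(4\sqrt2)<1$. Hence $\bar x=0$, $\bar v\in V$ and $J_0=\{(1,b):b<N\}$.

For $w\in\ker\nabla^*$, let $h_b$ be the second component of $w_{1,b}$, and set $h_0=0$. Conservation of flow at pixel $(1,b)$ gives

$$w_{1,b}=(h_{b-1}-h_b,\ h_b),\qquad\langle\bar v_{1,b},w_{1,b}\rangle=h_{b-1}/\sqrt2.$$

Every vector $(h_1,\dots,h_{N-1})$ arises from circulations around the squares between the first two rows. By induction, for $1\le j\le N$,

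$$K_j=\{w\in\ker\nabla^*:h_1=\dots=h_{j-1}=0,\ \ h_j,\dots,h_{N-2}\le0\},$$

and $J_j=\{(1,b):j<b<N\}$. These cones decrease strictly, and $K_N=K_{N+1}$. So $d=N-1$. Since $K_N$ is a subspace of vectors that vanish on $J_0$, we also have $\bar v\in\operatorname{ri}V$.

Positive depth need not be confined to a special value of the regularization parameter.

**Example 3 (stripes).** Use periodic boundary conditions and $B=\tau\nabla$. Let $y_{a,b}=\psi_b$, and suppose that

$$\psi_{b_0-1}<\psi_{b_0}=\dots=\psi_{b_1}<\psi_{b_1+1}\quad\text{for some }b_1>b_0.$$

Then $d=1$ for every sufficiently small $\tau>0$.

To see this, let $\pi_b=\operatorname{sign}(\psi_{b+1}-\psi_b)$ at the jumps of $\psi$, and interpolate $\pi$ affinely between consecutive jumps. Set $\bar v_{a,b}=(0,\pi_b)$. For small $\tau$, the image $y-\tau\nabla^*\bar v$ has the same stripes and jump signs as $y$. So it equals $\bar x$, and $\bar v\in V$. Column $b_0$ is contained in $J_0$.

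For $w\in K_1$, the total horizontal flow out of a column is the same for all columns, and it vanishes at a jump. In a column of $J_0$ its terms have one sign, so they all vanish. Thus $J_1=\emptyset$ and $d\le1$. The vertical circulation along column $b_0$ lies in $K_1\setminus K_2$, so $d=1$.

**Remark 2.** If $A$ is injective, then $d=0$ for almost every $y$. Indeed, for almost every linear perturbation of a convex function, zero lies in the relative interior of the subdifferential at the minimizer [9]. Here this yields a dual solution with $J_0=\emptyset$.

### 5.2. Slow convergence from the cold start

For the dual forward-backward algorithm, the slowest rate can occur with the standard initialization.

**Theorem 5.1.** *Let $N\ge2$ and $0<\sigma\le1/8$. There is an $N\times N$ image for which algorithm* (2.3)*, with $B=\nabla$ as in Example 2 and $v^0=0$, satisfies*

$$\|v^k-v^\infty\|\asymp k^{-1/(2^N-2)},\qquad\|x^k-\bar x\|\asymp k^{-\frac12-\frac1{2^N-2}}.$$

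*Proof.* We first describe some orbits on which the projection is inactive. Let $R=\mathrm{Id}-\sigma\nabla\nabla^*$, and let $D$ be the one-dimensional difference matrix. On $\operatorname{ran}\nabla$, the operator $\nabla\nabla^*$ acts separately on the vertical and horizontal components, through the matrices

$$DD^*\otimes\mathrm{Id}+\mathrm{Id}\otimes D^*D\qquad\text{and}\qquad D^*D\otimes\mathrm{Id}+\mathrm{Id}\otimes DD^*.$$

These have diagonal entries at most $4$, nonpositive off-diagonal entries and nonnegative row sums. So on $\operatorname{ran}\nabla$ the operator $R$ acts as a nonnegative matrix with row sums at most one. It is also a strict contraction there.

Suppose $v^\circ\in S\cap\operatorname{ran}\nabla$ has positive entries, the largest being at most twice the smallest. Then $|v^\circ-R^kv^\circ|\le v^\circ$ entrywise, so $v^\circ-R^kv^\circ\in S$. This sequence is therefore the orbit of (2.3) from zero for the datum $\nabla^*v^\circ$.

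Now take $\bar v$ and $y$ from Example 2. Choose $w\in K_d\setminus K_{d+1}$, and let

$$v(t)=P_S(\bar v+tw)=\bar v+tw+O(t^2).$$

The edges belonging to the blocks of $J_0$ form a tree, so any values on them extend linearly to a gradient field. Since $\bar v\in\operatorname{ran}\nabla$, there is a vector $\zeta=O(t)$, vanishing on $J_0$, such that $v^\circ:=v(t)+\zeta\in\operatorname{ran}\nabla$. The entries of $\sqrt2\,\bar v$ lie in $[3/4,1]$. Hence $v^\circ$ satisfies the conditions of the preceding paragraph for small $t$.

The required image is $y'=y+\nabla^*\zeta$, for a sufficiently small $t$. Its minimizer is zero, since $\bar v+\zeta\in S$. Let $(\tilde v^k)$ be its orbit from zero. We have $\|y'-\nabla^*v^\circ\|=O(t^2)$, and the iteration map is nonexpansive. Therefore

$$\|\tilde v^k-(v^\circ-R^kv^\circ)\|\le Ckt^2.$$

At $k_0=\lceil t^{-1/2}\rceil$ this gives $\tilde v^{k_0}-\zeta=\bar v+tw+o(t)$.

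Let $(v^l)$ be the orbit for the datum $y$ that starts at $\tilde v^{k_0}-\zeta$. For small $t$, Proposition 4.4 shows that it has level $N-1$. It also stays within $O(t)$ of $\bar v$. In that region the constraints outside $J_0$ are inactive, so $P_S(\,\cdot+\zeta)=P_S(\cdot)+\zeta$. By induction, $\tilde v^{k_0+l}=v^l+\zeta$ for all $l$, and the two orbits have the same primal iterates. Theorem 4.3 completes the proof. ∎

## 6. Algorithmic consequences

### 6.1. The cost of admissible approximations

An approximation of a proximal point with precision $\varepsilon$, in the sense of [25, Definition 2.1], lies within distance $\varepsilon$ of that point [25, Section 2.2]. On the image of Theorem 5.1, the cold-started algorithm (2.3) therefore needs at least

$$c\,\varepsilon^{-2+2^{2-N}}$$

iterations to produce one, as $\varepsilon\to0$.

For the accelerated inner algorithm [25, (6.8)], which is FISTA applied to the dual, we have the following weaker statement.

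**Proposition 6.1.** *Let $A=\mathrm{Id}$, $d\ge1$ and $q=2^{d+1}$. Apply FISTA to $\min_S\Psi$ with a constant stepsize $\sigma\le\|B\|^{-2}$. There is $c>0$ such that, for each $k\ge1$, some starting point in $S$ gives*

$$\Psi(v^k)\ge c\,k^{-2-4/(q-2)}.$$

*Proof.* Let $t_l\in[1,l]$ be the FISTA parameters, and put $\nu^l=t_lv^l-(t_l-1)v^{l-1}$. For every $\hat v\in S$,

$$2\sigma t_l^2\big(\Psi(v^l)-\Psi(\hat v)\big)+\|\nu^l-\hat v\|^2\le\|v^0-\hat v\|^2.$$

This is the estimate in [1, Lemma 4.1 and proof of Theorem 4.4]. For a constant stepsize, its proof does not use optimality of the comparison point.

Take $v^0=\hat v=\hat v(t)$ from (3.3). Since $v^k$ is a convex combination of $\nu^1,\dots,\nu^k$,

$$\|v^k-\hat v\|\le k\sqrt{2\sigma\Psi(\hat v)}\le Ckt^{q/2}.$$

Choose $t=c'k^{-2/(q-2)}$ with $c'$ small. Then $\operatorname{dist}(v^k,V)\ge ct$, and (3.2) gives the result. ∎

### 6.2. Restoring linear convergence

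The depth comes from saturated dual constraints on blocks where $B_i\bar x=0$. Enlarging those balls does not change the primal solution. The blocks can be recognized by a slowly vanishing threshold, as in the identification technique of [12].

Run one of the five algorithms of Section 2.2, with iterates $(x^k,v^k)$. Alongside it, run a second copy with iterates $(\tilde x^k,\tilde v^k)$. At step $k\ge1$, the second copy replaces the ball $S_i$ by

$$S_i^k=\begin{cases}2S_i&\text{if }\|B_ix^k\|\le k^{-1/5},\\ S_i&\text{otherwise.}\end{cases}$$

**Theorem 6.2.** *Under* H1*, the sequence $\tilde x^k$ converges linearly to $\bar x$ for all starting points. In particular, $F(\tilde x^k)-F_*\le\varepsilon$ after $O(\log(1/\varepsilon))$ iterations, with a constant depending on the problem, the stepsizes and the starting points.*

*Proof.* The sequence $\Delta_k$ is nonincreasing and square summable, so $\Delta_k=O(k^{-1/2})$. By (4.3) and boundedness of the orbit, $E_k=O(k^{-1/2})$. Lemma 4.1(e) then gives $\|x^k-\bar x\|=O(k^{-1/4})$. Thus, for all large $k$, the enlarged balls are exactly those with $i\notin I$.

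From then on, after rescaling the dual blocks, the second copy is an orbit of a scheme (1.1) satisfying H2 for

$$\tilde F(x)=F(x)+\sum_{i\notin I}\|B_ix\|.$$

We have $\tilde F\ge F$, with equality at $\bar x$. So $\bar x$ is the unique minimizer of $\tilde F$.

Halving the blocks $i\notin I$ of any $\bar v\in V$ gives a dual solution of the new problem with $J_0=\emptyset$. Its depth is therefore zero, and Theorem 4.3(i) gives linear convergence. The bound on the values follows because $F$ is locally Lipschitz. ∎
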